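\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\val}{\operatorname{val}}

\title{Two-stage Stochastic Assignment Games\\ with Players Who Switch Sides}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sanit\`a and Verberk proved that the natural LP for the two-stage stochastic assignment game has an integral feasible region, if all edges have unit weight and no player changes its side of the bipartition. We remove both assumptions. Each stage is still bipartite, but the weights are arbitrary nonnegative integers, and \(k\) of the first-stage players may switch sides, each in any number of scenarios.

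For an explicit list of scenarios with \(m\) vertices and edges in total, we give an exact extended formulation of the integer hull of size \(O(2^k m)\), independently of the weights. The base \(2\) is optimal: for each \(\varepsilon>0\) there are unit-weight instances, with one scenario and of size polynomial in \(k\), for which every extended formulation has size at least \(2^{(1-\varepsilon)k}\).

For unit weights, we also characterize when the natural LP is itself integral, by a condition that can be tested in polynomial time. For integer weights this question is coNP-hard, already when \(k=1\). The results extend to any number of stages, with \(k\) counting the side changes between consecutive stages.
\end{abstract}

\section{Introduction}

An \emph{assignment game}~\cite{SS} is given by a graph \(G=(V,E)\), a bipartition of \(G\) into a left and a right side, and weights \(w\in\Z^E_{\ge0}\). The vertices are the players. A coalition \(U\subseteq V\) is worth \(\nu(G[U])\), the maximum weight of a matching in the subgraph induced by \(U\). The \emph{core} consists of the divisions of \(\nu(G)\) that give each coalition at least its worth:
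\[
\core(G)=\Big\{y\in\R^V_{\ge0}:\ \sum_{v\in U}y_v\ge\nu(G[U])\ \ \forall U\subseteq V,\ \ \sum_{v\in V}y_v=\nu(G)\Big\}.
\]

Sanit\`a and Verberk~\cite{SV} introduced a two-stage stochastic version of this game, following work on stable matchings~\cite{FFH}. A core allocation \(y\) is chosen for a game \(G_0=(V_0,E_0)\). Then a scenario \(S\) is drawn from a distribution \(\mathcal D\), and a core allocation \(y^S\) is chosen for a new game \(G_S=(V_S,E_S)\). Each unit that player \(v\) loses costs \(\lambda_v\ge0\). When payoffs must be integral, the problem is
\begin{equation}\label{eq:game}\tag{2SAG-int}
\min_{y\in\core(G_0)\cap\Z^{V_0}}\ \E_{S\sim\mathcal D}\Big[\min_{y^S\in\core(G_S)\cap\Z^{V_S}}\ \sum_{v\in V_0\cap V_S}\lambda_v\,[y_v-y^S_v]^+\Big].
\end{equation}
All our results also hold with \(|y_v-y_v^S|\) in place of the positive part.

The main theorem of~\cite{SV} states that the natural LP relaxation has an integral feasible region, provided that all weights are \(1\) and every player keeps its side. The second condition excludes a market in which some buyer later becomes a seller, and the theorem fails without it. For example, let \(G_0\) be a \(4\)-cycle with \(u,u'\) on the same side, and let the only scenario be the edge \(uu'\). Paying \(\frac12\) to everybody requires no change. Integral allocations must change, since \(y_u=y_{u'}\) and \(y^S_u+y^S_{u'}=1\).

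We call \(v\in V_0\) a \emph{switching player} if there is a scenario in which \(v\) is present and is not on its first-stage side. Throughout, \(k\) denotes the number of switching players. We determine how the worst-case size of an exact linear description depends on \(k\).

\paragraph{Our results.}
Section~\ref{sec:explicit} deals with explicit distributions. Let \(m\) be the total number of vertices and edges in all the graphs. We show that the integer hull of the LP has an extended formulation of size \(O(2^km)\) for arbitrary integer weights (Theorem~\ref{thm:main}). A switching player may have exponentially many possible payoffs, but a disjunction on one bit per switching player suffices.

We then show that \(2^k\) cannot be replaced by \(2^{(1-\varepsilon)k}\), even with unit weights, a single scenario, and an arbitrary polynomial in \(m\) (Theorem~\ref{thm:lower}). This bound needs no complexity assumption.

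Next we ask when the LP needs no extension at all. For unit weights, it is integral if and only if a certain auxiliary graph is bipartite (Theorem~\ref{thm:criterion}). The theorem of~\cite{SV} is a special case of the ``if'' direction. For integer weights, deciding integrality is coNP-hard (Theorem~\ref{thm:conp}).

Sections~\ref{sec:implicit} and~\ref{sec:multi} give the consequences for distributions known through samples and for the multistage setting.

\paragraph{Related work.}
For \(k=0\), allowing weights is not new: the LP is then a monotone program in the sense of Hochbaum~\cite{Ho}, and multistage monotone programs were studied by Bampis, Escoffier and Kononov~\cite{BEK}. For unrestricted bipartitions, the two-stage problem is NP-hard with unit weights~\cite{CTW,FNRZ}.

If the weights are at most \(W\), enumerating the payoffs of the switching players and applying Balas' disjunctive construction~\cite{Ba} gives a formulation of size \(O((W+1)^km)\). The contribution of Theorem~\ref{thm:main} is to remove \(W\). Its proof views the LP as a system with two variables per inequality and unit coefficients. Gerards and Schrijver~\cite{GS} described the integer hull of such systems when there is no odd-\(K_4\), which covers \(k=1\). These systems also have an integral optimum next to a fractional one~\cite{KN}, and the \emph{running time} in Theorem~\ref{thm:main} can be derived from this fact too. That argument depends on the objective and does not give a formulation.

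We borrow the splitting of a variable into two rounded halves from formulations of bipartite mixed-integer sets~\cite{CGZ,CDEW}, and combine it with the half-integrality of nonbipartite systems~\cite{HMNT}. Guessing residues of first-stage variables has been used for general two-stage integer programs~\cite{CKLPP}, with a modulus that depends on the dimensions of the second stage. Here the modulus is \(2\) for scenarios of any size.

Our lower bound uses the unique disjointness matrix, as in~\cite{FMPTW}. Its standard version on \(k\) bits gives the bound \(1.5^k\)~\cite{KW}. To reach base \(2\) we use a lopsided version and analyze it with sunflowers, a tool applied to communication lower bounds in~\cite{LMMPZ}.

\subsection{Preliminaries}

Shapley and Shubik~\cite{SS} proved that \(\core(G)\) is the set of optimal solutions of the dual of the matching LP. Fix a maximum-weight matching \(M\). By complementary slackness, \(\core(G)\) is described by
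\begin{equation}\label{eq:core}
\begin{aligned}
y_u+y_v&\ge w_{uv}\quad(uv\in E), &\qquad y_v&\ge0\quad(v\in V),\\
y_u+y_v&\le w_{uv}\quad(uv\in M), & y_v&\le0\quad(v\text{ not covered by }M).
\end{aligned}
\end{equation}
In particular, no player receives more than the largest weight.

For a rational polyhedron \(P\), let \(P_I\) be the convex hull of its integral points. We call \(P\) \emph{integral} if \(P=P_I\). An \emph{extended formulation} of a polyhedron is a linear system whose solution set is mapped onto that polyhedron by a linear map. Its \emph{size} is its number of inequalities. Adding equations gives a formulation of the same size for any face.

A \emph{unit system} consists of inequalities \(\pm x_u\pm x_v\ge b\) with \(u\ne v\), and \(\pm x_u\ge b\), where each \(b\) is an integer. A set \(K\) of variables is \emph{balancing} if the other variables can be given signs with the following property: after the variables of sign \(-\) are negated, every inequality with two variables outside \(K\) has one coefficient \(+1\) and one coefficient \(-1\).

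We use three standard facts.
\begin{itemize}
\item[(F1)] If a balancing set of variables of a unit system is fixed to integers, the resulting polyhedron is integral. Indeed, the remaining matrix is totally unimodular and the right-hand side is integral~\cite[Chapter~19]{Sc}.
\item[(F2)] If \(P=\{x:Ax\ge b\}\) is rational and \(P_I\neq\emptyset\), then \(P_I\) is a polyhedron with recession cone \(\{x:Ax\ge0\}\)~\cite[Chapter~16]{Sc}.
\item[(F3)] If a nonempty polyhedron \(F\) has an extended formulation of size \(R\), then there are \(R+1\) nonnegative functions on \(F\) such that every affine function that is nonnegative on \(F\) is a nonnegative combination of them~\cite{Ya}. By Farkas' lemma, one can take the constant \(1\) and the \(R\) slacks at a chosen preimage of each point.
\end{itemize}

\section{Explicit Distribution}\label{sec:explicit}

In this section the input lists the scenarios \(S\in\cS\) and their probabilities \(\pi_S\). The LP of~\cite{SV} minimizes \(\sum_S\pi_S\sum_v\lambda_v\delta^S_v\), or the same sum with \(\delta^S_v+d^S_v\), over the polyhedron \(P\) defined by
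\begin{equation}\label{eq:LP}\tag{2SAG-LP}
\begin{aligned}
&y\in\core(G_0),\qquad y^S\in\core(G_S) &&\forall S\in\cS,\\
&y_v-y^S_v\le\delta^S_v,\qquad y^S_v-y_v\le d^S_v,\qquad \delta^S_v,\,d^S_v\ge0\qquad &&\forall S\in\cS,\ v\in V_0\cap V_S.
\end{aligned}
\end{equation}
Minimizing over \(P_I\) instead solves \eqref{eq:game}.

\subsection{Exact Formulation}

\begin{theorem}\label{thm:main}
For every instance with nonnegative integer weights and \(k\) switching players, \(P_I\) has an extended formulation with \(O(2^km)\) variables and constraints. It can be constructed in time \(2^k\) times a polynomial in the input size. Within the same time bound, one can find an optimal integral point of \(P\) for any rational linear objective that is bounded below on \(P\).
\end{theorem}

We first rewrite \eqref{eq:LP} as a unit system. For each guess of the parities of \(k\) variables, we then build a polyhedron that contains all integral solutions with those parities. The main step is to show that this polyhedron lies inside the integer hull.

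\begin{lemma}\label{lem:unit}
After a unimodular change of variables, \(P\) is described by a unit system with \(O(m)\) variables and inequalities that has a balancing set of size \(k\).
\end{lemma}
\begin{proof}
Describe each core by \eqref{eq:core}. Replace \(\delta^S_v\) and \(d^S_v\) by \(z^S_v=y^S_v+\delta^S_v\) and \(\bar z^S_v=y_v+d^S_v\). This map and its inverse preserve integrality. The second line of \eqref{eq:LP} becomes
\begin{equation}\label{eq:links}
z^S_v\ge y_v,\qquad z^S_v\ge y^S_v,\qquad \bar z^S_v\ge y_v,\qquad \bar z^S_v\ge y^S_v,
\end{equation}
so we have a unit system.

Let \(K\) consist of the first-stage variables \(y_v\) of the switching players. Give any other \(y_v\) the sign \(+\) exactly when \(v\) is on the left in \(G_0\). Give \(y^S_v\), \(z^S_v\) and \(\bar z^S_v\) the sign \(+\) exactly when \(v\) is on the left in \(G_S\). Consider an inequality with two variables outside \(K\). If it comes from \eqref{eq:core}, its variables have equal coefficients and opposite signs. If it comes from \eqref{eq:links}, they have opposite coefficients and equal signs. Hence \(K\) is balancing.
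\end{proof}

The construction that follows works for any unit system \(Ax\ge b\) with a balancing set \(K\). We keep the name \(P\) for its solution set.

For each variable \(x_u\) introduce real variables \(p_u\) and \(q_u\), which stand for \(\lceil x_u/2\rceil\) and \(\lfloor x_u/2\rfloor\). Every inequality has the form \(\ell_1+\ell_2\ge b\), where each term \(\ell_i\) is a variable, a negated variable, or \(0\). Define the two halves of a term \(\ell\) by
\[
(\ell^+,\ell^-)=\begin{cases}(p_u,\,q_u)&\text{if }\ell=x_u,\\ (-q_u,\,-p_u)&\text{if }\ell=-x_u,\\ (0,\,0)&\text{if }\ell=0.\end{cases}
\]
For \(\rho\in\{0,1\}^K\), let \(Q(\rho)\) be the set of all \((p,q)\) that satisfy
\begin{equation}\label{eq:Q}
\begin{aligned}
&\ell_1^++\ell_2^-\ge \tfrac b2,&&\ell_1^-+\ell_2^+\ge \tfrac b2&&\text{for each inequality \(\ell_1+\ell_2\ge b\) with \(b\) even},\\
&\ell_1^++\ell_2^+\ge \tfrac{b+1}2,&&\ell_1^-+\ell_2^-\ge \tfrac{b-1}2\quad&&\text{for each inequality \(\ell_1+\ell_2\ge b\) with \(b\) odd},\\
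&p_u-q_u=\rho_u&&&&\text{for each }u\in K.
\end{aligned}
\end{equation}
Reading each equation as two inequalities, \eqref{eq:Q} is again a unit system.

\begin{lemma}\label{lem:lift}
If \((p,q)\in Q(\rho)\), then \(p+q\in P\). Conversely, every integral \(x\in P\) equals \(p+q\) for some \(\rho\) and some \((p,q)\in Q(\rho)\).
\end{lemma}
\begin{proof}
The two inequalities of \eqref{eq:Q} obtained from \(\ell_1+\ell_2\ge b\) add up to that inequality at \(x=p+q\). This proves the first statement.

For the second, take \(p=\lceil x/2\rceil\), \(q=\lfloor x/2\rfloor\), and \(\rho_u=x_u\bmod 2\). Then \(\ell^+=\lceil\ell/2\rceil\ge\ell/2\) and \(\ell^-=\lfloor\ell/2\rfloor\ge(\ell-1)/2\) for every term. If \(b\) is even, both left-hand sides in the first line of \eqref{eq:Q} are integers that are at least \((b-1)/2\), hence at least \(b/2\). If \(b\) is odd, the left-hand sides in the second line are integers that are at least \(b/2\) and \((b-2)/2\), hence at least \((b+1)/2\) and \((b-1)/2\).
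\end{proof}

\begin{lemma}\label{lem:round}
If \((p,q)\in Q(\rho)\), then \(p+q\in P_I\).
\end{lemma}
\begin{proof}
For \(\theta\in(0,1)\) define
\[
r_\theta(t)=\tfrac12\big(\lfloor t+\theta\rfloor+\lceil t-\theta\rceil\big)\in\tfrac12\Z.
\]
This function is nondecreasing and odd, and \(r_\theta(t+j)=r_\theta(t)+j\) for \(j\in\Z\). So if \(t_1+t_2\ge j\) with \(j\in\Z\), then
\[
r_\theta(t_1)\ge r_\theta(j-t_2)=j-r_\theta(t_2).
\]
Applying \(r_\theta\) to every coordinate therefore maps solutions of a unit system to solutions of the same system. In particular \((r_\theta(p),r_\theta(q))\in Q(\rho)\), and Lemma~\ref{lem:lift} shows that
\[
x^\theta=r_\theta(p)+r_\theta(q)\in P.
\]
For \(u\in K\) we have
\[
x^\theta_u=r_\theta(q_u+\rho_u)+r_\theta(q_u)=2r_\theta(q_u)+\rho_u\in\Z.
\]
By (F1), the polyhedron \(\{x\in P:x_u=x_u^\theta\ \forall u\in K\}\) is integral. It contains \(x^\theta\), so \(x^\theta\in P_I\).

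If \(\theta\) is uniform on \((0,1)\), then \(\E[r_\theta(t)]=t\) for every \(t\). Thus \(p+q=\E[x^\theta]\). As \(x^\theta\) takes finitely many values, \(p+q\) is a convex combination of points of \(P_I\).
\end{proof}

The integral points found in this proof need not have the parities \(\rho\). For example, take the system \(x_u+x_v\ge2\) for all pairs of three variables, with all three in \(K\) and \(\rho=0\). Then \(p=q=(\frac12,\frac12,\frac12)\) gives the vertex \((1,1,1)\). The guess only serves to make \(x^\theta_u\) an integer.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We combine the polyhedra \(Q(\rho)\) as in~\cite{Ba}. For each \(\rho\in\{0,1\}^K\), take variables \(\mu_\rho\ge0\) and \((p^\rho,q^\rho)\). Impose \eqref{eq:Q} on \((p^\rho,q^\rho)\), with all right-hand sides multiplied by \(\mu_\rho\). Add the equations
\[
\sum_\rho\mu_\rho=1,\qquad x=\sum_\rho(p^\rho+q^\rho).
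\]
By Lemma~\ref{lem:unit}, this system has \(O(2^km)\) variables and constraints. Its projection onto \(x\) is convex, and it contains every integral point of \(P\) by Lemma~\ref{lem:lift}. So it contains \(P_I\).

Conversely, take any solution. If \(\mu_\rho>0\), then \((p^\rho+q^\rho)/\mu_\rho\in P_I\) by Lemma~\ref{lem:round}. If \(\mu_\rho=0\), adding the inequalities in pairs gives \(A(p^\rho+q^\rho)\ge0\). Hence \(x\in P_I\) by (F2).

To minimize \(c^\top x\), minimize \(c^\top(p+q)\) over each nonempty \(Q(\rho)\) and keep the best solution. By Lemmas~\ref{lem:lift} and~\ref{lem:round}, its value is the minimum over \(P_I\). List the \(O(m)\) distinct points \(x^\theta\). Since their mean is \(p+q\), one of them is optimal in \(P_I\). Fix the variables of \(K\) to their values at that point, and compute an optimal vertex of the remaining LP. By (F1), this vertex is integral.
\end{proof}

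\subsection{Hardness}

Recall that the Strong Exponential Time Hypothesis (SETH)~\cite{IP} rules out, for every \(\varepsilon>0\), an algorithm that decides satisfiability of CNF formulas on \(k\) variables in time \(2^{(1-\varepsilon)k}\) times a polynomial in the length of the formula.

\begin{theorem}\label{thm:lower}
Let \(\varepsilon\in(0,1)\), and consider instances with unit weights and a single scenario.
\begin{enumerate}
\item[(a)] For infinitely many \(k\), there is an instance with \(k\) switching players and \(m\le k^{O(1/\varepsilon)}\) for which every extended formulation of \(P_I\) has size at least \(2^{(1-\varepsilon)k}\).
\item[(b)] Under SETH, \eqref{eq:game} cannot be solved in time \(2^{(1-\varepsilon)k}\) times a polynomial in the input size.
\end{enumerate}
\end{theorem}

Both parts use one construction. Let \(\cC\) be a list of conjunctions of literals over Boolean variables \(\xi_1,\dots,\xi_k\). We write \(C(\xi)\in\{0,1\}\) for the value of \(C\in\cC\) under the assignment \(\xi\).
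\begin{itemize}
\item \emph{First stage.} For each of the \(2k\) literals \(\ell\) there is an edge \(u_\ell v_\ell\). For each \(C\in\cC\) there is an edge \(u_Cv_C\), and an edge \(u_Cv_\ell\) for every literal \(\ell\) of \(C\). The players \(u_\ell,u_C\) are on the left, and the players \(v_\ell,v_C\) are on the right.
\item \emph{Second stage.} The graph \(G_S\) consists of the \(k\) edges \(v_{\xi_i}v_{\neg\xi_i}\) and the isolated players \(u_C\). The \(k\) players \(v_{\neg\xi_i}\) move to the left, and nobody else switches.
\end{itemize}
The edges \(u_\ell v_\ell\) and \(u_Cv_C\) form a perfect matching of \(G_0\). So by \eqref{eq:core}, \(\core(G_0)\) consists of the vectors \(y\ge0\) with
\begin{equation}\label{eq:gadget}
y_{u_\ell}=1-y_{v_\ell},\qquad y_{u_C}=1-y_{v_C},\qquad y_{v_C}\le y_{v_\ell}\quad\text{for each literal \(\ell\) of \(C\)}.
\end{equation}
The integral points of \(\core(G_S)\) correspond to the assignments \(\xi\), with \(y^S_{v_\ell}\) equal to the truth value of \(\ell\).

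For part (a), let \(k=ns\) with \(n\ge2\), and divide the variables into \(n\) blocks of length \(s\). An assignment \(\xi\) with blocks \(\xi^1,\dots,\xi^n\) is encoded by the \(n\)-element set
\[
B(\xi)=\{(j,\xi^j):1\le j\le n\}\ \subseteq\ \Omega=\{1,\dots,n\}\times\{0,1\}^s.
\]
For \(X\subseteq\Omega\), let \(f_X(\xi)=(|X\cap B(\xi)|-1)^2\).

\begin{lemma}\label{lem:rank}
Suppose that every \(f_X\) is a nonnegative combination of the functions \(h_1,\dots,h_N:\{0,1\}^k\to\R_{\ge0}\). Then
\[
N\ge\frac{2^k}{8\,(4n^2k)^n}.
\]
\end{lemma}
\begin{proof}
Let \(\cB_i=\{B(\xi):h_i(\xi)>0\}\). Choose \(X\) at random, including each element of \(\Omega\) independently with probability \(1/n\). Set \(Z_i=0\) if some member of \(\cB_i\) meets \(X\) in exactly one element. Otherwise, let \(Z_i\) be the number of members of \(\cB_i\) that are disjoint from \(X\).

Suppose \(B(\xi)\) is disjoint from \(X\). Then \(f_X(\xi)=1\), so some \(h_i\) with \(h_i(\xi)>0\) has a positive coefficient in the combination for \(f_X\). This \(h_i\) vanishes wherever \(f_X\) does, and hence \(B(\xi)\) is counted by \(Z_i\). It follows that
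\begin{equation}\label{eq:count}
\sum_{i=1}^N\E[Z_i]\ge2^k(1-1/n)^n\ge2^k/4.
\end{equation}

We now bound \(\E[Z_i]\) from above. A \emph{sunflower} is a family of sets whose pairwise intersections all equal one set, the kernel. The parts of the sets outside the kernel are the petals. Erd\H{o}s and Rado~\cite{ER} proved that any family of more than \(n!\,(t-1)^n\) sets of size \(n\) contains a sunflower with \(t\) members. Take \(t=4nk\). By removing sunflowers repeatedly, we partition \(\cB_i\) into sunflowers with \(t\) members and a remainder of at most \((nt)^n\) sets.

A sunflower contributes to \(Z_i\) only if \(X\) misses its kernel and meets none of its petals in exactly one element. The petals are disjoint, and they are nonempty because the members are distinct sets of the same size. So the petals are met exactly once independently of each other, each with probability at least \(\frac1n(1-\frac1n)^{n-1}\ge\frac1{4n}\). The sunflower therefore contributes with probability at most \((1-\frac1{4n})^t\le e^{-k}\). The sunflowers contain at most \(2^k\) sets in total, so
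\[
\E[Z_i]\le(nt)^n+2^ke^{-k}\le2\,(4n^2k)^n.
\]
Comparing with \eqref{eq:count} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let \(c=\lceil6/\varepsilon\rceil\), let \(n\) be large, and set \(s=c\lceil\log_2n\rceil\) and \(k=ns\). For each set \(J\) of one or two blocks, let \(\cC_J\) consist of the conjunctions that prescribe the values of exactly the variables in these blocks. Let \(\cC\) be the union of the \(\cC_J\). Then \(|\cC|\le n^2(2n)^{2c}\), so \(m\le k^{O(1/\varepsilon)}\).

Let \(F\) be the face of \(P_I\) on which \(\delta^S_{v_\ell}=d^S_{v_\ell}=0\) for all literals \(\ell\). At an integral point of \(F\), the values \(y_{v_\ell}=y^S_{v_\ell}\) form an assignment \(\xi\), and \(y_{v_C}\le C(\xi)\) by \eqref{eq:gadget}. Exactly one conjunction of \(\cC_J\) is true under \(\xi\). Since \(F\) is the convex hull of its integral points, the inequalities \(\sum_{C\in\cC_J}y_{v_C}\le1\) are valid on \(F\). Let \(F'\) be the face of \(F\) on which they are all tight. At every integral point of \(F'\) we have \(y_{v_C}=C(\xi)\) for all \(C\), and every assignment \(\xi\) occurs at such a point.

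Expanding the square gives
\[
f_X(\xi)=1-\sum_{e\in X}\mathbf 1[e\in B(\xi)]+2\sum_{\{e,e'\}\subseteq X,\ e\neq e'}\mathbf 1[e,e'\in B(\xi)].
\]
Each indicator is either identically zero or equal to \(C(\xi)\) for some \(C\in\cC\). Replacing \(C(\xi)\) by \(y_{v_C}\) gives an affine function that equals \(f_X(\xi)\) at the integral points of \(F'\). This function is therefore nonnegative on \(F'\).

Suppose that \(P_I\), and hence \(F'\), has an extended formulation of size \(R\). Apply (F3), and evaluate the \(R+1\) functions at one integral point of \(F'\) for each \(\xi\). Lemma~\ref{lem:rank} gives
\[
\log_2(R+1)\ge k-3-n\log_2(4n^2k)\ge k-5n\log_2n\ge(1-5/c)\,k.
\]
The middle inequality holds for large \(n\), because then \(k\le n^2\). As \(5/c<\varepsilon\), we get \(R\ge2^{(1-\varepsilon)k}\) for large \(n\).

(b) Take a CNF formula with \(k\) variables and \(N\) clauses. For each clause \(\ell_1\vee\dots\vee\ell_r\) and each \(j\le r\), put \(\neg\ell_1\wedge\dots\wedge\neg\ell_{j-1}\wedge\ell_j\) in \(\cC\). Exactly one of the conjunctions of a clause is true if the clause is satisfied, and none is true otherwise. Set \(\lambda_{u_C}=1\) and \(\lambda_{v_\ell}=|\cC|+1\).

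Any assignment \(\xi\) gives a solution with \(y_{v_\ell}=y^S_{v_\ell}\) and \(y_{v_C}=C(\xi)\). Since \(y^S_{u_C}=0\), its cost is the number of false conjunctions, which is at most \(|\cC|\). So in an optimal integral solution no player \(v_\ell\) loses anything. Then \eqref{eq:gadget} gives \(y_{u_C}\ge1-C(\xi)\), where \(\xi\) is the second-stage assignment. The optimum is thus the least number of false conjunctions over all assignments. It equals \(|\cC|-N\) if and only if the formula is satisfiable.
\end{proof}

\subsection{Integrality of the Natural LP}

Switching players do not always destroy the integrality of \(P\). For unit weights we can say exactly when they do.

Call a player \(v\) \emph{flexible} in a game \(G\) if \(y_v\) is not constant on \(\core(G)\). With unit weights the core is an integral polytope in \([0,1]^V\), so any other player always receives \(0\) or always receives \(1\). We define an auxiliary graph \(\Gamma\). Take the disjoint union of the subgraphs of \(G_0\) and of all \(G_S\) induced by their flexible players. Whenever a player is flexible in both \(G_0\) and \(G_S\), identify these two copies of it.

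\begin{theorem}\label{thm:criterion}
For unit weights, \(P\) is integral if and only if \(\Gamma\) is bipartite. This can be tested in polynomial time.
\end{theorem}
\begin{proof}
Suppose \(\Gamma\) is bipartite, and use the unit system of Lemma~\ref{lem:unit}. Let \(K'\) consist of the variables \(y_v\) and \(y^S_v\) whose player is not flexible in the corresponding game. Sign the other payoff variables according to a \(2\)-coloring of \(\Gamma\). If neither \(y_v\) nor \(y^S_v\) is in \(K'\), they have the same sign. So we can sign \(z^S_v\) and \(\bar z^S_v\) to agree with those of \(y_v,y^S_v\) that are outside \(K'\). Then \(K'\) is balancing. Its variables take constant integer values on \(P\), so \(P\) is integral by (F1).

Now suppose \(\Gamma\) has an odd cycle. In each game, give \(\frac12\) to the flexible players and give the others their constant payoff. We check \eqref{eq:core}. If one end of an edge always receives \(0\), the other end always receives \(1\). Hence every edge is covered. The payoffs on an edge of \(M\) sum to \(1\) throughout the core, so either both ends are flexible or neither is. In both cases the edge is tight. Players not covered by \(M\) always receive \(0\). So we have a core allocation in every game.

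Consider the face of \(P\) on which the edges of the odd cycle are tight, and \(\delta^S_v=d^S_v=0\) whenever \(v\) is flexible in both \(G_0\) and \(G_S\). The allocations above show that this face is nonempty. On it, identified copies have equal payoffs, and the equations along the odd cycle force the value \(\frac12\). The face has no integral point, so \(P\) is not integral.

The flexible players are found by minimizing and maximizing each coordinate over each core, which takes polynomial time.
\end{proof}

If nobody switches, the common bipartition is a \(2\)-coloring of \(\Gamma\), and we recover the theorem of~\cite{SV}. With weights there is no polynomial-time criterion unless \(\mathrm P=\mathrm{NP}\).

\begin{theorem}\label{thm:conp}
For integer weights encoded in binary, deciding whether \(P\) is integral is coNP-hard, even with one scenario and one switching player.
\end{theorem}
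\begin{proof}
Let \(a_1,\dots,a_n,\tau\) be positive integers. We build an instance for which \(P\) is not integral if and only if \(\sum_{i\in I}a_i=\tau\) for some \(I\). The latter is the NP-complete subset sum problem.

Let \(W_i=1+2(a_1+\dots+a_i)\). The graph \(G_0\) has edges \(u_iv_i\) of weight \(W_i\) for \(0\le i\le n\), and edges \(u_iv_{i-1}\) and \(u_{i-1}v_i\) of weight \(W_{i-1}\) for \(1\le i\le n\). The scenario is the single edge \(u_0u_n\) of weight \(2\tau+1\), and only \(u_n\) switches. The edges \(u_iv_i\) form a maximum-weight matching of \(G_0\), as shown by the dual solution \(y_{u_i}=0\), \(y_{v_i}=W_i\). Writing \(x_i=y_{u_i}=W_i-y_{v_i}\), the core of \(G_0\) is given by
\[
0\le x_0\le1,\qquad 0\le x_i-x_{i-1}\le2a_i\quad(1\le i\le n).
\]

Suppose \(\sum_{i\in I}a_i=\tau\). Set \(x_i-x_{i-1}\) to \(2a_i\) for \(i\in I\) and to \(0\) otherwise, and set \(\delta=d=0\). These equations define a nonempty face of \(P\) on which \(x_0=\frac12\). So \(P\) is not integral.

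Conversely, suppose that \(P\) has a fractional vertex, and use the unit system of Lemma~\ref{lem:unit}. The point remains a vertex if we delete inequalities that are slack at it. By (F1), the empty set cannot become balancing after such a deletion. This has two consequences.
\begin{itemize}
\item We have \(x_i-x_{i-1}\in\{0,2a_i\}\) for all \(i\). Otherwise we could delete the inequalities of \(u_iv_{i-1}\) and \(u_{i-1}v_i\). Exchanging the sides in the part of \(G_0\) that contains \(u_n\) would then leave no switching player.
\item We have \(y_v=y^S_v\) for both \(v\in\{u_0,u_n\}\). Otherwise we could delete the two inequalities in \eqref{eq:links} that involve the smaller of \(y_v\) and \(y^S_v\). The two games would then be linked through one player only, and we could choose the signs so that its two copies agree.
\end{itemize}
Let \(I=\{i:x_i-x_{i-1}=2a_i\}\). From \(x_0+x_n=2\tau+1\) we get \(2x_0=1+2(\tau-\sum_{i\in I}a_i)\). This is an odd integer in \([0,2]\), so \(\sum_{i\in I}a_i=\tau\).
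\end{proof}

\section{Implicit Distribution}\label{sec:implicit}

The exponent in Theorem~\ref{thm:main} counts players, and does not grow with the number of scenarios. The theorem can therefore be combined with sample average approximation~\cite{KSH}, by the argument used in~\cite{FFH,SV}.

Let \(\val(y)\) be the expected cost of an integral first-stage allocation \(y\) in \eqref{eq:game}. Let \(y^*\) minimize it, and let \(\Lambda=\sum_{v\in V_0}\lambda_v\).

\begin{theorem}\label{thm:saa}
Suppose that \(\mathcal D\) is given by a sampling oracle, that all weights are integers between \(0\) and \(W\), and that there are at most \(k\) switching players over the support of \(\mathcal D\). Given \(\varepsilon>0\) and \(\alpha\in(0,1)\), one can compute an integral \(\hat y\in\core(G_0)\) such that \(\val(\hat y)\le\val(y^*)+\varepsilon\) with probability at least \(1-\alpha\). The running time is \(2^k\) times a polynomial in the input size, the largest size of a scenario, \(W\Lambda/\varepsilon\) and \(\ln(1/\alpha)\).
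\end{theorem}
\begin{proof}
We may assume \(W\Lambda>0\). Draw \(N=\lceil2(W\Lambda/\varepsilon)^2\ln((W+1)^{|V_0|}/\alpha)\rceil\) independent scenarios. Use Theorem~\ref{thm:main} to find an optimal integral \(\hat y\) for the uniform distribution on the samples.

Fix an integral \(y\in\core(G_0)\) with \(\val(y)>\val(y^*)+\varepsilon\). In each sample, the cost of \(y\) minus the cost of \(y^*\) lies in \([-W\Lambda,W\Lambda]\) and has mean greater than \(\varepsilon\). By Hoeffding's inequality, the sum of these differences is nonpositive with probability at most
\[
\exp\Big(-\frac{N\varepsilon^2}{2W^2\Lambda^2}\Big)\le\frac{\alpha}{(W+1)^{|V_0|}}.
\]
This bounds the probability that \(\hat y=y\). There are at most \((W+1)^{|V_0|}\) such vectors \(y\), and a union bound finishes the proof.
\end{proof}

\section{Multistage Setting}\label{sec:multi}

Now let \(G_1,\dots,G_T\) be a known sequence of assignment games, where \(G_i=(V_i,E_i)\) has its own bipartition and its own nonnegative integer weights. The multistage polyhedron \(P'\) of~\cite{SV} is defined by \(y^i\in\core(G_i)\) for all \(i\), together with
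\[
y^i_v-y^{i+1}_v\le\delta^i_v,\qquad y^{i+1}_v-y^i_v\le d^i_v,\qquad\delta^i_v,\,d^i_v\ge0\qquad\forall i<T,\ v\in V_i\cap V_{i+1}.
\]
A \emph{side change} is a pair \((v,i)\) such that \(v\in V_i\cap V_{i+1}\) lies on different sides in \(G_i\) and \(G_{i+1}\). As before, \(m\) is the total number of vertices and edges. Let \(\Gamma'\) be built like \(\Gamma\), by identifying flexible copies of a player in consecutive stages.

\begin{theorem}\label{thm:multi}
If there are \(k\) side changes, then all conclusions of Theorem~\ref{thm:main} hold for \(P'\). For unit weights, \(P'\) is integral if and only if \(\Gamma'\) is bipartite.
\end{theorem}

We note two consequences before giving the proof. First, the instances of Theorem~\ref{thm:lower} are multistage instances with \(T=2\), so the base \(2\) is optimal here as well.

Second, consider the multistage vertex cover problem in which we choose a \emph{minimum} vertex cover \(C_i\) of each bipartite graph \(G_i\), so as to minimize \(\sum_i|C_i\triangle C_{i+1}|\). With unit weights, this amounts to minimizing
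\[
\sum_{i<T}\Big(\sum_{v\in V_i\cap V_{i+1}}(\delta^i_v+d^i_v)+\sum_{v\in V_i\setminus V_{i+1}}y^i_v+\sum_{v\in V_{i+1}\setminus V_i}y^{i+1}_v\Big)
\]
over the integral points of \(P'\). The problem can thus be solved in time \(2^k\) times a polynomial. If \(\Gamma'\) is bipartite, it can be solved in polynomial time for any number of side changes.

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Substitute \(z^i_v=y^{i+1}_v+\delta^i_v\) and \(\bar z^i_v=y^i_v+d^i_v\). As in Lemma~\ref{lem:unit}, this gives a unit system, in which \(z^i_v\) and \(\bar z^i_v\) are bounded below by \(y^i_v\) and \(y^{i+1}_v\). Let \(K\) contain \(y^i_v\) for each side change \((v,i)\). Sign every other \(y^i_v\) by the side of \(v\) in \(G_i\), and sign \(z^i_v\) and \(\bar z^i_v\) by the side of \(v\) in \(G_{i+1}\). The two variables of a linking inequality can then differ in side only if one of them is in \(K\). Hence \(K\) is balancing. Lemmas~\ref{lem:lift} and~\ref{lem:round} hold for every unit system with a balancing set, so the proof of Theorem~\ref{thm:main} applies.

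The proof of Theorem~\ref{thm:criterion} treats each game and each linked pair of games separately. With the pairs \((G_i,G_{i+1})\) in place of \((G_0,G_S)\), it gives the second statement.
\end{proof}

\end{document}
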